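# Three Pendulum Propellers in the Plane and Four in Space Suffice to Stabilize a Servo-Free MAV at Any Pose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multirotors in which every propeller sits on its own passive pendulum link. Ali, Gabellieri and Franchi introduced this design and set it aside as not feedback linearizable. We ask whether it can nevertheless be flown. We assume identical slender links, viscous joints whose centroid is the main body's center of mass, and no propeller drag moment. No continuous time-invariant feedback stabilizes any hover. However, a periodic sampled feedback stabilizes every pose locally, with exponential convergence, and moves the vehicle between any two poses with thrusts arbitrarily close to their hovering value. This holds for every planar vehicle with non-collinear joints, for every isotropic spatial vehicle, including a four-propeller tetrahedron, and for almost every spatial vehicle with at least five propellers. It persists under small design changes and small balanced drag moments. Tilting the body through a fixed angle while staying within $\varepsilon$ of hovering takes a time of order $\varepsilon^{-2}$, and this order is optimal.

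## I. Introduction

A conventional Multirotor Aerial Vehicle (MAV) can hover only with its body level. Hovering at any orientation is usually paid for with additional actuators or with internal forces, that is, thrust components that cancel each other.

With fixed unidirectional propellers, omnidirectionality requires at least seven of them [3]. Servo-tilted propellers are used in Voliro [4], and quadrotors mounted on passive gimbals in [5]. Both have far more than six inputs. The vehicle in [6] emulates full actuation near hover with two motors, by exciting the flapping of hinged blades.

Ali, Gabellieri and Franchi [1] proposed mounting the propellers on pendulum links, which gravity aligns at rest. They considered two planar designs. In Type 1, all links are passive. In Type 2, one link is moment-actuated. They showed that Type 1 is neither fully actuated nor I/O feedback linearizable at hover, and built their controller for Type 2. The spatial successor of Type 2 is the PenduMAV [2], with four propellers and two servomotors. In [2], the all-passive design is explicitly discarded because of the result in [1].

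That result concerns what the vehicle can do instantaneously. It leaves a basic question unasked: *can a Type 1 vehicle reach an arbitrary pose and stay there?*

The main contribution is a positive answer (Theorem 1) under the modeling assumptions of Sec. II. In the plane, the answer is positive exactly when the joints are not collinear. In space, it is positive for isotropic vehicles, which need only four inputs, and for almost every vehicle with five or more propellers. Thus the equilibria, internal-force and stabilizability properties sought in [2] require neither a servomotor nor six inputs. We also determine the price: continuous time-invariant feedback must be given up (Prop. 1), and reorientation near hover is slow (Prop. 3). To the best of our knowledge, these are the first stabilization results for Type 1 vehicles.

The controller follows the power series method of Coron and Crépeau [7], which Coron and Rivas [8] used to construct time-varying feedback. Periodically updated open-loop inputs are used as in Morin and Samson [9]. The new work lies in showing that the quadratic terms of this vehicle act on every non-decaying uncontrollable mode, in both directions and at every orientation.

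Sec. II gives the model, and Sec. III establishes what the vehicle cannot do. Sec. IV states the main theorem, whose proof constructs the controller. Sec. V treats perturbations.

## II. Dynamic Model

Let $e$ be the upward unit vector. The main body has mass $m_b>0$, inertia tensor $I_b\succ0$, center of mass (CoM) $p$, orientation $R$ and world-frame angular velocity $\omega$. It carries $N$ joints at $p+r_i$, where $r_i=Ra_i$ and $\sum a_i=0$.

The links are identical and slender, meaning that their axial inertia is neglected. (In the simulations of [2], it is below $10^{-3}$ times the transverse inertia.) Link $i$ has unit axis $n_i$, mass $m_p>0$, transverse inertia $I_p\ge0$, and CoM at $p+r_i-cn_i$ with $c>0$. Its thrust $f_in_i$ acts through the joint. Each joint has viscous friction $b>0$. The thrusts $f_i$ are the only inputs. We consider two settings:

- **Spatial** ($d=3$): each $n_i$ is free to move on the sphere.
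- **Planar** ($d=2$): $p,r_i,n_i$ lie in a fixed vertical plane and $\omega$ is normal to it. This is Type 1 of [1], with identical links and joints.

Set
$$M=m_b+Nm_p,\quad k=m_pc,\quad J=I_p+m_pc^2,\quad J_0=J-Nk^2/M,\quad \bar f=Mg/N .$$
Note that $0<J_0<J$. For $\beta\in\mathbb R^N$, define
$$K_\beta=\sum\beta_i\big(|a_i|^2\,\mathrm{Id}-a_ia_i^T\big),\qquad K=K_{(1,\dots,1)},\qquad \mathbb I=I_b+m_pK .$$
The Lagrangian is
$$\tfrac M2|\dot p|^2+\tfrac12\omega\cdot R\mathbb IR^T\omega+\sum\Big(\tfrac J2|\dot n_i|^2-k(\dot p+\dot r_i)\cdot\dot n_i+kg\,e\cdot n_i\Big)-Mg\,e\cdot p,$$
and the dissipation function is $\frac b2\sum|\dot n_i-\omega\times n_i|^2$. With $F_i=f_in_i+k\ddot n_i$, the Euler-Lagrange equations are
$$M(\ddot p+ge)=\sum F_i, \tag{1}$$
$$\tfrac{d}{dt}(R\mathbb IR^T\omega)=\sum\big(r_i\times F_i+b\,n_i\times(\dot n_i-\omega\times n_i)\big), \tag{2}$$
$$J\ddot n_i+b(\dot n_i-\omega\times n_i)+\Lambda_in_i=k(\ddot p+\ddot r_i+ge), \tag{3}$$
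where $\Lambda_i=J|\dot n_i|^2+k\,n_i\cdot(\ddot p+\ddot r_i+ge)$ enforces $|n_i|=1$.

The state is $\mathbf x=(p,R,n_i,\dot p,\omega,\dot n_i)$. Distances between states are Euclidean, with the matrix norm $|X|^2=\frac12\operatorname{tr}X^TX$. For each pose $h\in SE(d)$, the *hover* $\mathbf x_h$ is the rest state at that pose with all $n_i=e$. It is an equilibrium for $f_i=\bar f$, and it has no internal forces.

We close the section with the linearization at a hover. Choose the frames so that $p=0$ and $R=\mathrm{Id}$ there. The subscript $\perp$ denotes the horizontal part. Write
$$a_i=\rho_i+z_ie\ \ (\rho_i\perp e),\qquad R=\exp(\xi\times),\qquad \nu_i=(n_i)_\perp,\qquad u_i=f_i-\bar f,$$
and put $\eta=\xi\times e$ and $\sigma=\frac1N\sum\nu_i$. The local coordinates are $q=(p,\xi,\nu_i)$ and $x=(q,\dot q)$. Polynomials act on signals through $s=\partial=d/dt$. Define
$$P=Js^2+bs+kg,\qquad G=ks^2+\bar f,\qquad L=J_0s+b,\qquad\text{so that}\quad MP-NkG=MsL. \tag{4}$$
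The roots of $P$ have negative real parts. The linearized equations are
$$M\,e\cdot\ddot p=\sum u_i, \tag{5}$$
$$M\ddot p_\perp=NG\sigma, \tag{6}$$
$$P\nu_i=k(\ddot p+\ddot\xi\times a_i)_\perp+b\dot\eta, \tag{7}$$
$$\mathbb I\ddot\xi=\Big(\sum u_ia_i\Big)\times e+G\sum a_i\times\nu_i+Nb\,e\times(\dot\sigma-\dot\eta). \tag{8}$$
Averaging (7) and using (6) gives
$$J_0\ddot\sigma+b(\dot\sigma-\dot\eta)=0. \tag{9}$$
Hence $J_0\dot\sigma+b(\sigma-\eta)$ is conserved whatever the thrusts. To first order, the vehicle cannot change the tilt at which it rests.

## III. Omnidirectionality Analysis

Type 1 is not omnidirectional in the instantaneous sense of [1]. We use the following weaker notion.

**Definition.** A vehicle is *hover-omnidirectional* if, for any two poses $h,h'$, some positive thrust history makes the solution starting at $\mathbf x_h$ converge to $\mathbf x_{h'}$.

We begin with three limitations. The first is an obstruction of Brockett's kind [10].

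**Proposition 1.** *For any $N$, no continuous time-invariant feedback, static or with a finite-dimensional controller state, makes a hover locally asymptotically stable.*

*Proof.* An asymptotically stable zero of a continuous vector field has index $\pm1$ [11, Sec. 11.1]. Multiplying the acceleration rows of the closed-loop field by the positive definite mass matrix preserves the index. The resulting map therefore takes all sufficiently small values in any given neighborhood of the equilibrium.

Its rows include $\dot q$ and the generalized forces. At $\dot q=0$, the force conjugate to $\nu_i$ is $-kg\nu_i/\sqrt{1-|\nu_i|^2}$, and the force conjugate to $p$ is $\sum f_in_i-Mge$. If the former vanish for all $i$, the latter is vertical. So the map misses arbitrarily small values, a contradiction. ∎

**Proposition 2.** *The vehicle is not hover-omnidirectional if $d=2$ and the joints are collinear, or if $d=3$ and the joints lie in a plane normal to a principal axis of $I_b$.*

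*Proof.* The line or plane contains $p$, because $\sum a_i=0$. Start at a hover in which it is vertical.

In the first case, for any thrusts, a vertical translation with constant $R$ and $n_i=e$ solves (1)–(3). In the second case, the normal is also a principal axis of $\mathbb I$, so the planar motion in that plane solves the spatial equations. By uniqueness of solutions, the direction of the line, or of the normal, never changes. ∎

**Proposition 3.** *For every vehicle there are $C,\varepsilon_0>0$ with the following property. If $|\dot p|,|\omega|,|n_i-e|,|\dot n_i|,|u_i|\le\varepsilon\le\varepsilon_0$ on $[0,T]$, then*
$$|R(T)^Te-R(0)^Te|\le C(\varepsilon+\varepsilon^2T).$$

*Proof.* Let $\bar n=\frac1N\sum n_i$ and $H=R^T(J_0\dot{\bar n}+b\bar n)$. Then
$$\dot H=R^T\big(J_0\ddot{\bar n}+b(\dot{\bar n}-\omega\times\bar n)-J_0\,\omega\times\dot{\bar n}\big).$$
This is a smooth function of the state and thrusts, independent of $p$. It vanishes at every hover with $u=0$, and by (9) so does its differential. Since $SO(d)$ is compact, $\dot H=O(\varepsilon^2)$ uniformly. Finally, $H=bR^Te+O(\varepsilon)$. ∎

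## IV. Controller Design

We consider three classes of vehicles:

- **(A)** Planar, with non-collinear joints.
- **(B)** Spatial and isotropic: $I_b$ is scalar and $\sum a_ia_i^T=\lambda\,\mathrm{Id}$ with $\lambda>0$. The regular tetrahedron is an example with $N=4$.
- **(C)** Spatial with non-coplanar joints, such that for every $v\ne0$ there is $\beta\in\mathbb R^N$ with
$$\sum\beta_i=0,\qquad\sum\beta_ia_i=0,\qquad (K_\beta v\times Kv,\ K_\beta v\times\mathbb Iv)\neq(0,0).$$

Prop. 4 below shows that (C) holds for almost every design with $N\ge5$.

**Theorem 1.** *For a vehicle of class (A), (B) or (C), there are $C,\delta,\varepsilon_0>0$ such that the following hold.*

1. *For every pose $h$, there are a period $T_h$ and a continuous map $U_h$ such that the feedback*
$$u(t)=U_h\big(t-jT_h,\ \mathbf x(jT_h)\big),\qquad jT_h\le t<(j+1)T_h,$$
*yields, whenever $|\mathbf x(0)-\mathbf x_h|\le\delta$,*
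$$|\mathbf x(t)-\mathbf x_h|+|u(t)|\le C\,|\mathbf x(0)-\mathbf x_h|^{1/2}e^{-t/C}.$$

2. *Let $\varepsilon\le\varepsilon_0$, let $t\mapsto\mathbf x_{h(t)}$ be $\varepsilon^2$-Lipschitz, and let $|\mathbf x(0)-\mathbf x_{h(0)}|\le\varepsilon^2$. Then a sampled feedback achieves*
$$|\mathbf x(t)-\mathbf x_{h(t)}|+|u(t)|\le C\varepsilon\qquad\text{for all }t\ge0 .$$
*If $h(t)$ is eventually constant, the state converges exponentially to the final hover.*

*In particular, the vehicle is hover-omnidirectional.*

Together with Prop. 2, this shows that a planar vehicle is hover-omnidirectional if and only if its joints are not collinear. The minimum number of propellers is therefore three in the plane. In space it is four when $I_b$ is scalar. By Prop. 3, the order $\varepsilon^2$ of the reference speed cannot be improved.

### A. A second-order test

Consider a smooth system $\dot x=F(x,u,\vartheta)$ on $\mathbb R^n$, with a parameter $\vartheta$ and $F(0,0,\vartheta)=0$. At $\vartheta=0$, write
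$$F=Ax+Bu+Q(x,u)+O(|(x,u)|^3),$$
where $Q$ is quadratic, and let $\Delta(s)=\det(s-A)$.

A *loop* is a smooth, compactly supported solution $z=(x,u)$ of $\dot x=Ax+Bu$. It is *standard* if $z=\Delta(\partial)z^0$ for some loop $z^0$. A pair $(\mu,\ell)$, with $\ell$ a nonzero row vector, is *critical* if $\operatorname{Re}\mu\ge0$, $\ell A=\mu\ell$ and $\ell B=0$.

The next lemma is a variant of the method of [7], [8]. We prove it because we need uniformity in $\vartheta$ and must allow unstable uncontrollable modes.

**Lemma 1.** *Suppose that every critical $\mu$ is real, and that each real critical pair admits a standard loop with*
$$\int e^{-\mu t}\,\ell Q(z(t))\,dt>0. \tag{10}$$
*Then there are $T,C,\delta>0$ and a continuous map $U$ such that, for $|x_0|,|\vartheta|\le\delta$, the solution from $x_0$ with $u(t)=U(t,x_0,\vartheta)$ satisfies*
$$|x(T)|\le\tfrac14|x_0|,\qquad |x(t)|+|u(t)|\le C|x_0|^{1/2}\quad\text{on }[0,T].$$

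*Proof.* Put $\mathsf q(z)=\int e^{-At}Q(z)\,dt$, so that (10) reads $\ell\mathsf q(z)>0$. Delaying a loop by $\tau$ multiplies $\mathsf q$ by $e^{-\tau A}$, which preserves this inequality.

The real unit critical rows form a compact set, so finitely many standard loops $z_j=\Delta(\partial)z_j^0$ serve all of them. After delays, the $z_j^0$ have disjoint supports in some interval $(0,\tau)$.

Let $\mathcal V$ be the sum of the stable subspace of $A$ and the controllable subspace. Let $\mathcal K$ be the convex cone generated by $\mathcal V$ and the vectors $e^{-m\tau A}\mathsf q(z_j)$, $m=0,1,\dots$. We claim that $\mathcal K=\mathbb R^n$.

Otherwise some $\ell\ne0$ is nonpositive on $\mathcal K$, and hence zero on $\mathcal V$. The rows $\ell e^{-m\tau A}$ share these properties, since $e^{-\tau A}\mathcal K\subset\mathcal K$. Every left eigenvector annihilating $\mathcal V$ is critical, so $A$ has real spectrum on the annihilator of $\mathcal V$. By the Jordan form, the normalized rows $\ell e^{-m\tau A}$ converge to a real critical row. This row is nonpositive on every $\mathsf q(z_j)$, contrary to their choice. The claim follows.

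Decompose the coordinate vectors and their negatives in $\mathcal K$, and extend linearly on each orthant. After renaming the finitely many delayed loops that occur, we obtain
$$-x_0=\sum_j\alpha_j\mathsf q(z_j)+v_c+v_s .$$
Here $\alpha_j\ge0$, $v_c$ is controllable and $v_s$ is stable. All three are continuous in $x_0$ and are $O(|x_0|)$. The $z_j^0$ have disjoint supports in some $(0,T_0)$. Choose a smooth input $u_c$, supported in $(0,T_0)$ and linear in $v_c$, with $\int e^{-At}Bu_c\,dt=v_c$.

Each standard loop can be written as
$$z_j=\big(\operatorname{adj}(\partial-A)Bu_j^0,\ \det(\partial-A)u_j^0\big).$$
Replacing $A,B$ by their values at $\vartheta$ gives a loop $z_{j,\vartheta}$ of the linearization at $\vartheta$, supported in the support of $u^0_j$. Define
$$U=\sum_j\sqrt{\alpha_j}\;u_{j,\vartheta}+u_c. \tag{11}$$
Since the supports are disjoint, Taylor's formula and Gronwall's inequality give, on any fixed interval,
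$$x=\sum_j\sqrt{\alpha_j}\,x_{j,\vartheta}+x^{(2)}+O(|x_0|^{3/2}),$$
where
$$\dot x^{(2)}=A_\vartheta x^{(2)}+B_\vartheta u_c+\sum_j\alpha_jQ_\vartheta(z_{j,\vartheta}),\qquad x^{(2)}(0)=x_0 .$$
For $T\ge T_0$, it follows that
$$x(T)=-e^{AT}v_s+O\big(|\vartheta||x_0|+|x_0|^{3/2}\big).$$
Choose $T$ so that $|e^{AT}v_s|\le|x_0|/8$, and then choose $\delta$ small. ∎

We will verify (10) with signals in $\mathcal D=\partial^2\Delta(\partial)C_c^\infty(\mathbb R)$, using the following fact.

**Lemma 2.** *If $\Psi\neq0$ is a real polynomial and $\mu$ is real, then $\int e^{-\mu t}y_2\,\Psi(\partial)y_1\,dt$ takes both signs for $y_1,y_2\in\mathcal D$.*

*Proof.* Let $\Delta_1=s^2\Delta$ and $y_j=\Delta_1(\partial)\varphi_j$. Integration by parts turns the integral into $\int e^{-\mu t}\varphi_2\varphi\,dt$, where $\varphi=\Delta_1(\mu-\partial)\Psi(\partial)\Delta_1(\partial)\varphi_1$. If $\varphi_1\ne0$, then $\varphi\ne0$, because $\varphi_1$ has compact support. Take $\varphi_2=\pm\varphi$. ∎

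### B. Proof of Theorem 1

Fix a hover. In all three classes, the joints affinely span $\mathbb R^d$. Steps 1–4 verify the hypotheses of Lemma 1.

*Step 1: the critical pairs.* Equations (5)–(8), written as left side minus right side, have the form
$$\mathsf M\ddot q+\mathsf C\dot q+\mathsf Kq-\mathsf Bu=0,$$
where $\mathsf M$ is the mass matrix. Critical pairs correspond to rows $w\ne0$ with $w(\mu^2\mathsf M+\mu\mathsf C+\mathsf K)=0$ and $w\mathsf B=0$, through
$$\ell x=w\big(\mathsf M\dot q+(\mu\mathsf M+\mathsf C)q\big).$$
Along a loop, $\ell Q=wS$. Here $S$ collects the quadratic terms of (1)–(3), moved to the right sides of (5)–(8).

Because the joints affinely span, $w\mathsf B=0$ says that (5) has weight zero and (8) has weight $w_\psi e$ for a scalar $w_\psi$. In the plane, $w_\psi=0$. Let $w_0$ and $w_i$ be the horizontal weights of (6) and (7), and put $\kappa=G(\mu)/P(\mu)$. The $\nu_i$ columns give
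$$w_i=\kappa\,(w_0+w_\psi\,e\times a_i). \tag{12}$$
By (4), the $p_\perp$ columns then give $\mu^3L(\mu)w_0=0$.

If $\mu\ne0$, it follows that $w_0=0$ and $w_\psi\ne0$. The $\xi$ columns then give
$$\mathbb Ie=k\kappa Ke. \tag{13}$$
Thus $\mu$ is a root of
$$\chi=(e\cdot\mathbb Ie)P-k(e\cdot Ke)G .$$
The coefficients of $s^2$ and $s$ in $\chi$ are positive, since $\mathbb I\succ m_pK$ and $Jm_p\ge k^2$. Non-real roots of $\chi$ therefore have negative real part. Hence every critical $\mu$ is real. Fix a real critical pair from now on.

*Step 2: a family of loops.* Let $V(s)=P\,\mathbb Ie-kG\,Ke$. Take a vector signal $y$ with components in $\mathcal D$ and $V(\partial)\cdot y=0$. In the plane, take $y$ normal to the plane, with no further constraint. Set
$$\xi=LPy,\qquad \sigma=bP\,y\times e,\qquad \Gamma=k\partial^2Ly,\qquad \nu_i=\sigma+(\Gamma\times a_i)_\perp, \tag{14}$$
and let $p=\frac NMG\,\partial^{-2}\sigma$, which has compact support.

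Equation (6) holds by definition, and (7) follows from (4). The vertical component of (8) is $\partial^2L\,V(\partial)\cdot y=0$. The horizontal component of (8) determines a horizontal vector $D=\sum u_ia_i$. We realize it by thrusts linear in $D$ with $\sum u_i=0$, so (5) holds too. The result is a standard loop.

*Step 3: thrust patterns invisible to the linearization.* Let $\sum\beta_i=0$ and $\sum\beta_i\rho_i=0$. Adding $\beta_iv(t)$ to $u_i$, with $v\in\mathcal D$, gives another standard loop with the same state.

The only terms of $wS$ that contain $u$ are $\sum u_i(w_0+w_\psi e\times a_i)\cdot\nu_i$. By (14), the integral (10) therefore changes by
$$\int e^{-\mu t}\,v\;\Pi\cdot\Gamma\,dt,\qquad \Pi=\Big(\sum\beta_iz_i\Big)e\times w_0+w_\psi K_\beta e. \tag{15}$$
If (15) is nonzero for some $y$ and $v$, scaling $v$ yields (10).

In the plane, Lemma 2 shows that this happens whenever $\Pi\ne0$. In space, take $y=(V(\partial)\times a)\,y_1$, with $a$ a constant vector and $y_1\in\mathcal D$. Then $\Pi\cdot y=a\cdot(\Pi\times V(\partial))\,y_1$. The polynomials $P$ and $G$ are linearly independent, so by Lemma 2 it suffices that
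$$(\Pi\times Ke,\ \Pi\times\mathbb Ie)\ne(0,0). \tag{16}$$

If $w_\psi=0$, then $w_0\ne0$. Choose $\beta$ with $\sum\beta_i=0$ and $\sum\beta_ia_i=e$. Then $\Pi=e\times w_0$ is nonzero and horizontal, while $\mathbb Ie$ is not horizontal. This settles class (A), and the case $w_\psi=0$ in classes (B) and (C).

If $w_\psi\ne0$ in class (C), choose the $\beta$ that the definition of (C) provides for the vector $e$. Then $\Pi=w_\psi K_\beta e$ satisfies (16).

*Step 4: class (B) with $w_\psi\ne0$.* A tetrahedron has no nonzero $\beta$ with $\sum\beta_i=0$ and $\sum\beta_ia_i=0$. We produce the yaw moment by a coning motion of the body instead.

Here $K=2\lambda\,\mathrm{Id}$ and $\mathbb I=I\,\mathrm{Id}$, with $IJ>2\lambda k^2$. Since $V=\chi e$, any horizontal $y$ with components in $\mathcal D$ is admissible. With $Y=y\times e$, the loop (14) becomes
$$\eta=LPY,\qquad\sigma=bPY,\qquad\gamma=k\partial^2LY,\qquad\nu_i=\sigma+z_i\gamma,$$
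$$u_i=D\cdot\rho_i/\lambda,\qquad D=\lambda G\gamma-I\ddot\eta+Nb(\dot\sigma-\dot\eta). \tag{17}$$
For horizontal vectors write $[v,v']=e\cdot(v\times v')$, and put $\Theta=\lambda^{-1}\sum z_i\rho_i\rho_i^T$.

To compute $S$, we use $\xi=e\times\eta$ and the expansions
$$(r_i)_\perp=\rho_i+z_i\eta-\tfrac12(\rho_i\cdot\eta)\eta+O(3),$$
$$\omega=\dot\xi+\tfrac12[\eta,\dot\eta]\,e+O(3),\qquad \Lambda_i=kg-k\,\rho_i\cdot\ddot\eta+O(2),$$
together with the exact identity $(F_i)_\perp=G\nu_i+u_i\nu_i$. Here $O(m)$ denotes terms of order at least $m$ in the loop.

The quadratic term in (6) is $\sum u_i\nu_i=0$. The one in (7) is
$$S_i=k(\rho_i\cdot\ddot\eta)\nu_i-\tfrac k2\,\partial^2\big((\rho_i\cdot\eta)\eta\big).$$
Isotropy gives
$$\sum S_i=0,\qquad \sum[\rho_i,S_i]=k\lambda\big([\ddot\eta,\sigma]+[\Theta\ddot\eta,\gamma]\big).$$
The quadratic term in the vertical component of (8) is
$$S_\psi=\tfrac I2[\ddot\eta,\eta]+[D,\sigma]+[\Theta D,\gamma]+\lambda[\eta,G\gamma]+Nb[\sigma,\dot\sigma-\dot\eta]+b\lambda[\gamma,\dot\gamma].$$
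By (12), $wS=w_\psi\big(S_\psi+\kappa\sum[\rho_i,S_i]\big)$. Put
$$I_*=I-\lambda k\kappa,\qquad E=\lambda kG-I_*P,\qquad W=\lambda G\gamma-I_*\ddot\eta=\partial^2LE\,Y .$$
Substituting (17) gives
$$\frac{wS}{w_\psi}=[W,\sigma-\eta]+b\lambda[\gamma,\dot\gamma]+\big[\Theta\big(W+Nb(\dot\sigma-\dot\eta)\big),\gamma\big]+\big(\tfrac I2-I_*\big)[\ddot\eta,\eta]. \tag{18}$$
The last term does not contribute to (10). If $\mu>0$, its coefficient vanishes by (13). If $\mu=0$, it is a total derivative.

Average the integral over $Y$ and its quarter-turn about $e$. This replaces $\Theta$ by the scalar $\theta=\frac12\operatorname{tr}\Theta$. It suffices to show that the averaged integral takes both signs.

Let a tilde denote the substitution $s\mapsto\tilde s=\mu-s$. For polynomials $\phi_1,\phi_2$ and $Y=(Y_1,Y_2)$, integration by parts gives
$$\int e^{-\mu t}[\phi_1Y,\phi_2Y]\,dt=\int e^{-\mu t}\,Y_2\,(\phi_1\tilde\phi_2-\tilde\phi_1\phi_2)(\partial)\,Y_1\,dt .$$
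Since $\sigma-\eta=-J_0\partial PY$, the averaged integral of (18) is $\int e^{-\mu t}Y_2\Psi(\partial)Y_1\,dt$, where
$$\frac{\Psi}{s\tilde s}=J_0\big(\tilde s\tilde L\tilde EP-sLE\tilde P\big)+b\lambda k^2s\tilde sL\tilde L(\tilde s-s)+\theta k\,s\tilde s\Big(L\tilde L(E-\tilde E)-NbJ_0(P\tilde L-\tilde PL)\Big).$$
We have $P-\tilde P=(s-\tilde s)(J\mu+b)$ and $G-\tilde G=(s-\tilde s)k\mu$. The expression therefore regroups as
$$\frac{\Psi}{s\tilde s}=\tilde s\tilde LP\,X-sL\tilde P\,\tilde X, \tag{19}$$
where
$$X=J_0\tilde E+c_*\,sL-\theta kNbJ_0\,s,\qquad c_*=\theta k\Big(\frac{\lambda k^2\mu}{J\mu+b}-I_*\Big)-\frac{b\lambda k^2}{J\mu+b}. \tag{20}$$

By Lemma 2, it remains to prove that $\Psi\ne0$. Suppose that $\Psi=0$.

The roots of $L$ and $P$ have negative real part, while those of $\tilde s$, $\tilde L$ and $\tilde P$ have real part at least $\mu\ge0$. Moreover,
$$P(0)>0,\qquad P(-b/J_0)=(J-J_0)b^2/J_0^2+kg>0 .$$
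Hence the cubic $L\tilde P$ is coprime to $\tilde s\tilde LP$, and by (19) it divides $X$. Since $\deg X\le2$, we get $X=0$. This has three consequences.

1. $X(0)=0$ gives $E(\mu)=0$, that is, $I_*=\lambda k\kappa=I/2$. Thus $E=-\chi/2$, which is strictly decreasing on $[0,\infty)$.
2. $X(-b/J_0)=0$ gives $\theta kNb^2=-J_0E(\mu+b/J_0)>0$. Thus $\theta>0$.
3. The vanishing of the $s^2$ coefficient of $X$ gives $c_*=IJ/2-\lambda k^2>0$.

However, $\theta>0$ and $I_*=I/2>\lambda k^2/J$ make $c_*$ negative in (20). This contradiction proves (10).

*Step 5: conclusion.* Apply Lemma 1 with $\vartheta$ parametrizing the nearby target orientations. The dynamics do not depend on $p$, and finitely many such neighborhoods cover $SO(d)$. Also, $|\mathbf x-\mathbf x_h|/|x|\to1$ as $x\to0$, uniformly in $h$.

We thus obtain uniform constants $\delta,C_1$, and periods $T_h$ from a finite set, with the following property. If $|\mathbf x(0)-\mathbf x_h|\le\delta$, the input (11) gives
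$$|\mathbf x(T_h)-\mathbf x_h|\le\tfrac12|\mathbf x(0)-\mathbf x_h|,\qquad |\mathbf x(t)-\mathbf x_h|+|u(t)|\le C_1|\mathbf x(0)-\mathbf x_h|^{1/2} \tag{21}$$
on $[0,T_h]$. Iterating (21) proves part 1.

For part 2, let $t_0=0$ and $t_{j+1}=t_j+T_{h(t_j)}$, and use the target $h(t_j)$ on $[t_j,t_{j+1})$. The errors $\epsilon_j=|\mathbf x(t_j)-\mathbf x_{h(t_j)}|$ satisfy
$$\epsilon_{j+1}\le\tfrac12\epsilon_j+T_{\max}\varepsilon^2. \tag{22}$$
By induction, $\epsilon_j\le(1+2T_{\max})\varepsilon^2\le\delta$ for small $\varepsilon$. Then (21) gives the tracking bound, and it gives exponential convergence once $h(t)$ is constant.

Finally, any two poses are joined by an arbitrarily slow path, and the thrusts are positive when $C\varepsilon<\bar f$. ∎

### C. Size of class (C)

**Proposition 4.** *For $N\ge5$, almost every choice of $I_b$ and of joints with $\sum a_i=0$ belongs to class (C).*

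*Proof.* Let $\beta_1,\dots,\beta_5$ be the signed maximal minors of the $4\times5$ matrix with columns $(1,a_i)$, and let $\beta_i=0$ for $i>5$. Then $\sum\beta_i=0$ and $\sum\beta_ia_i=0$. The matrix $K_\beta$ is polynomial in the joints and invariant under their common translation.

For a regular tetrahedron together with its center, $K_\beta$ is a nonzero multiple of $\mathrm{Id}$. For the points $\pm e_1,\pm e_2,e_3$, it is a nonzero multiple of $e_1e_1^T-e_2e_2^T$, and so is not proportional to $K\succ0$. A nonzero polynomial vanishes only on a null set. Hence, for almost all placements, the joints are non-coplanar and $K_\beta$ is both invertible and not proportional to $K$.

Fix such a placement. If (C) fails at $v$, then $v$ is an eigenvector of both $K^{-1}K_\beta$ and $K^{-1}\mathbb I$. The eigenvectors of $K^{-1}K_\beta$ lie in finitely many proper subspaces. In a $K$-orthonormal basis, $K^{-1}\mathbb I$ ranges over an open set of symmetric matrices as $I_b$ varies. Almost every symmetric matrix has no eigenvector in those subspaces. ∎

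## V. Robustness Analysis

Exact symmetry and exactly identical links are not essential.

**Proposition 5.** *Consider a vehicle of class (A), (B) or (C).*

1. *Embed it in a smooth finite-dimensional family of models in which every $\mathbf x_h$ remains an equilibrium, with hovering thrusts depending smoothly on the model. Then Theorem 1 holds for all sufficiently close members of the family. Here $u$ is measured from those thrusts, and the controller uses the perturbed model.*
2. *If an unknown disturbance of size at most $\varepsilon^2$ is added to the accelerations, the tracking bound in part 2 of Theorem 1 still holds, with other constants $C$ and $\varepsilon_0$.*

*Proof.* For the first statement, include the model parameters in $\vartheta$ in Step 5. For the second, Gronwall's inequality shows that the disturbance changes the state by $O(\varepsilon^2)$ during one period. This only changes the constant in (22). ∎

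The first statement covers small changes of the inertia, the joint positions, and the individual link parameters and friction coefficients. Indeed, with link masses $m_i$, the hovering thrusts need only satisfy $\sum\bar f_i=Mg$ and $\sum\bar f_ia_i=g\sum m_ia_i$. These equations have a smooth solution because the joints affinely span.

It also covers small propeller drag moments $\sum k_if_in_i$ added to (2), provided that $\sum k_i\bar f_i=0$. For the tetrahedron, two clockwise and two counterclockwise propellers meet this condition.

## VI. Conclusion

The all-passive vehicle of [1] is uncontrollable to first order and admits no continuous time-invariant stabilizer. In classes (A)–(C), its second-order dynamics nevertheless allow it to reach and hold every pose, with positive thrusts and no internal forces at rest. Three propellers are necessary and sufficient in the plane, and four suffice in space.

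The comparison with the PenduMAV [2] is a trade: two servomotors are removed, and feedback linearization of the pose is replaced by slow approximate tracking. The constants in Theorem 1 are not estimated here, and no simulations are reported. Four-propeller vehicles far from isotropy, three-propeller spatial vehicles not covered by Prop. 2, and large drag moments remain open.

## References

[1] A. Ali, C. Gabellieri and A. Franchi, "A control theoretic study on omnidirectional MAVs with minimum number of actuators and no internal forces at any orientation," arXiv:2410.12434, 2024.

[2] A. Ali, Q. Sablé, C. Gabellieri and A. Franchi, "The PenduMAV: A six-input omnidirectional MAV without internal forces – design, dynamics, and SE(3) control," arXiv:2510.15071, 2025.

[3] M. Tognon and A. Franchi, "Omnidirectional aerial vehicles with unidirectional thrusters: Theory, optimal design, and control," *IEEE Robotics and Automation Letters*, vol. 3, 2018.

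[4] M. Kamel et al., "Voliro: An omnidirectional hexacopter with tiltable rotors," arXiv:1801.04581, 2018.

[5] P. Yu et al., "An over-actuated multi-rotor aerial vehicle with unconstrained attitude angles and high thrust efficiencies," *IEEE Robotics and Automation Letters*, vol. 6, 2021.

[6] J. Paulos, B. Caraher and M. Yim, "Emulating a fully actuated aerial vehicle using two actuators," in *Proc. IEEE ICRA*, 2018.

[7] J.-M. Coron and E. Crépeau, "Exact boundary controllability of a nonlinear KdV equation with critical lengths," *J. Eur. Math. Soc.*, vol. 6, 2004.

[8] J.-M. Coron and I. Rivas, "Quadratic approximation and time-varying feedback laws," *SIAM J. Control Optim.*, vol. 55, 2017.

[9] P. Morin and C. Samson, "Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 4, pp. 1–35, 1999.

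[10] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983, pp. 181–191.

[11] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.
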